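# Exact kernels for partial rankings: a complexity dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernels for complete rankings are extended to partial rankings by averaging over all consistent completions. For expressive kernels this average is usually estimated by Monte Carlo. We determine when it can be computed exactly, for all kernels obtained by applying a completely monotone function to a sum of position costs that are analytic off the diagonal. If the sum is a weighted combination of Spearman's footrule and the Hamming distance, the average is computable in polynomial time, with arbitrary ties and unranked items in both arguments. In every other case, including the Gaussian kernel, it is #P-hard, even when all items are ranked and no tie has more than three items. We also show that the maximum mean discrepancy of the tractable footrule kernel controls that of every relabelling-invariant kernel that is continuous in the normalised Kendall distance, uniformly in the number of items. The Mallows kernel does not have this property.

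## 1 Motivation

People seldom order every item in a catalogue. They list a few favourites, leave items out and declare ties. A kernel for permutations can still be used on such data, by averaging it over the full rankings that agree with each observation. The average, however, can have super-exponentially many terms.

Jiao and Vert (2015) evaluate it quickly for the Kendall kernel, but that kernel is not characteristic: it fails to separate some pairs of distributions (Mania et al., 2018). This led Lomeli, Rowland, Gretton and Ghahramani (2018) to develop Monte Carlo estimators, which they apply to the Mallows kernel and to exponential kernels of the Hamming, Cayley and Spearman distances. Their work raises the question of whether sampling is the necessary price of an expressive kernel.

We make three contributions. (i) We give a deterministic polynomial-time algorithm for the averaged footrule and Hamming kernels between any two partial rankings, at every bandwidth. Both kernels are characteristic. (ii) We show that, in a broad class of kernels, the weighted combinations of these two distances are the only tractable cases: every other member is #P-hard. These two results form our main result, Theorem 1. (iii) We show that the footrule kernel is characteristic in a strong sense that does not degrade with the number of items, while the Mallows kernel is not (Theorem 3 and Example 1).

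The third result is needed because being characteristic is a weak requirement on a finite set. Even the Kronecker delta satisfies it.

## 2 Definitions

Let $[n]=\{1,\dots,n\}$. A full ranking is a permutation $\sigma\in S_n$, where $\sigma(t)$ is the item in position $t$. The letters $c$ and $C$ denote positive constants whose values may change between lines.

### 2.1 Distances for permutations

The Kendall distance $d_{\rm Ken}$ counts the pairs of items that two rankings order differently. The footrule and Hamming distances are

$$d_F(\sigma,\tau)=\sum_i|\sigma^{-1}(i)-\tau^{-1}(i)|,\qquad d_H(\sigma,\tau)=\#\{t:\sigma(t)\ne\tau(t)\}.$$

Diaconis and Graham (1977) proved that

$$d_{\rm Ken}\le d_F\le 2d_{\rm Ken}.\tag{1}$$

Distances that charge each item for its change of position are called Hoeffding distances (Marden, 1995). Below, a real function is *computable* if it can be evaluated at rational arguments to within $2^{-m}$, in time polynomial in $m$ and the length of the arguments.

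**Definition 1.** A *cost* is a symmetric computable function $\rho$ on $(0,1)^2$ such that

1. $\rho$ is real-analytic on $\mathcal T=\{(x,y):0<x<y<1\}$;
2. $\rho(x,x)=0$, and $c|x-y|^{C}\le\rho(x,y)\le C$ for $x\neq y$.

With $h=1/(n+1)$, the associated distance is

$$d_\rho(\sigma,\tau)=\sum_{i=1}^n\rho\big(h\sigma^{-1}(i),h\tau^{-1}(i)\big).$$

Up to scale, the costs $\mathbb 1_{x\ne y}$, $|x-y|$ and $(x-y)^2$ give the Hamming distance, the footrule and Spearman's rank correlation distance.

### 2.2 Kernels built from distances

**Definition 2.** A *profile* is a non-constant computable function $f(t)=\int_{[0,\infty)} e^{-st}\,d\nu(s)$, $t\ge0$, where $\nu$ is a probability measure.

Profiles are thus completely monotone. They extend holomorphically to $\operatorname{Re}t>0$, where $|f|\le1$. We study

$$K(\sigma,\tau)=f\big(\lambda d_\rho(\sigma,\tau)\big),\qquad\lambda>0.\tag{2}$$

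This is a positive definite kernel whenever $\rho$ is of negative type (Berg et al., 1984), although our complexity results do not need that assumption. The class contains the Gaussian, Matérn and rational quadratic kernels on rank vectors. It also contains the *footrule kernel* $e^{-\lambda d_F}$ and the exponential Hamming kernel $e^{-\lambda d_H}$. These two are strictly positive definite, and hence characteristic (Bachoc et al., 2020, Proposition 1). The Mallows kernel $e^{-\lambda d_{\rm Ken}}$ is not of the form (2).

## 3 Partial rankings

**Definition 3.** A *partial ranking* is a sequence $\Omega_1\succ\dots\succ\Omega_l$ of disjoint non-empty subsets of $[n]$, called *blocks*. Items in no block are *unranked*, and the ranking is *exhaustive* if there are none. We identify it with the set $R\subseteq S_n$ of full rankings that place $\Omega_i$ before $\Omega_j$ whenever $i<j$. Unranked items may appear anywhere.

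As in Haussler (1999), Jiao and Vert (2015) and Lomeli et al. (2018), the *marginalised kernel* under uniform completion is

$$K(R,R')=\frac1{|R||R'|}\sum_{\sigma\in R}\sum_{\tau\in R'}K(\sigma,\tau).\tag{3}$$

Few exact methods are available beyond the Kendall kernel. Kondor and Barbosa (2010) use Fourier analysis to evaluate their kernels on rankings of $k$ items in time $O((2k)^{2k+3})$. Lebanon and Mao (2008) obtain closed forms for Mallows sums over exhaustive rankings, and Sun et al. (2012) point out that these do not extend to unranked items. Bachoc et al. (2020) avoid (3) by building a different kernel from averaged distances. On the negative side, Lu and Boutilier (2014) prove #P-hardness for Mallows probabilities of arbitrary sets of pairwise comparisons, a much larger class of observations than that of Definition 3.

Let $\mathrm{Marg}(f,\rho)$ be the following problem. The input consists of $n$ and $m$ in unary, two partial rankings of $[n]$ and a rational $\lambda>0$. The output is the value (3) for the kernel (2), to within $2^{-m}$.

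**Theorem 1 (Dichotomy).** *Let $f$ be a profile and $\rho$ a cost.*

1. *If $\partial_x\partial_y\rho$ vanishes identically on $\mathcal T$, then $\mathrm{Marg}(f,\rho)$ is solvable in deterministic polynomial time.*
2. *Otherwise, $\mathrm{Marg}(f,\rho)$ is #P-hard under polynomial-time Turing reductions, even for exhaustive rankings with blocks of size at most three. For $f(t)=e^{-t}$, it remains so for each fixed rational $\lambda>0$, and for $\lambda=1/n$.*

The two parts are proved in Sections 4 and 5, after the lemmas they require. If $\rho(x,y)=\varphi(y-x)$ on $\mathcal T$, the mixed derivative is $-\varphi''$, which gives the following consequence.

**Corollary 1.** *Suppose that $\mathrm{FP}\neq\#\mathrm P$. For a translation-invariant cost and any profile, $\mathrm{Marg}(f,\rho)$ is solvable in polynomial time if and only if $\rho$ is a linear combination of $\mathbb 1_{x\ne y}$ and $|x-y|$. In particular, among the costs $|x-y|^p$ with rational $p>0$, only $p=1$ is tractable.*

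Of the kernels estimated by Lomeli et al. (2018), the exponential Hamming kernel therefore needs no sampling, while the Gaussian, or exponential Spearman, kernel is #P-hard.

## 4 Exact computation for footrule and Hamming kernels

For two full rankings and a position $t$, define

$$o_t=|\sigma([t])\cap\tau([t])|,\qquad e_t=\mathbb 1_{\sigma(t)\ne\tau(t)}.$$

The first lemma shows that the distances in part 1 of Theorem 1 depend only on these statistics.

**Lemma 1.** *If $\partial_x\partial_y\rho\equiv0$ on $\mathcal T$, there are numbers $p_t,q_t$, computable in polynomial time, such that*

$$d_\rho(\sigma,\tau)=\sum_{t=1}^n p_te_t+\sum_{t=1}^{n-1}q_t(t-o_t).\tag{4}$$

*In particular, $d_H=\sum_te_t$ and $d_F=2\sum_t(t-o_t)$.*

*Proof.* The horizontal and vertical sections of $\mathcal T$ are intervals, so on $\mathcal T$ the cost is a function of $x$ plus a function of $y$. Hence $\rho(hs,ht)=a_s+b_t$ for $s<t$, where

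$$a_s=\rho(hs,1-h/2),\qquad b_t=\rho(h/2,ht)-\rho(h/2,1-h/2).$$

Put $p_t=a_t+b_t$ and $q_t=(b_{t+1}-a_{t+1})-(b_t-a_t)$. Then

$$a_s+b_t=\tfrac12(p_s+p_t)+\tfrac12\sum_{s\le j<t}q_j.$$

Sum this over the items whose two positions differ. Each position with $e_t=1$ occurs twice, and exactly $2(j-o_j)$ items have just one of their positions in $[j]$. ∎

We now construct the pair $(\sigma,\tau)$ one position at a time. For unconstrained permutations, such a sweep gives the Motzkin path enumeration of the footrule (Guay-Paquet and Petersen, 2014; Bärtschi et al., 2016). With two partial rankings, a direct sweep would have to remember which items have been used. We avoid this by postponing the choice of an item until its second position is reached or its block runs out.

Each position of $\sigma$ receives a *label*, which is either a block of $R$ or "unranked". Each label must be used as many times as it has items, and the blocks must be used in order. At any time, each item has one of four $R$-*classes*:

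- $\mathsf P$ (past), if the label of its block is used up;
- $\mathsf C$ (current), if its block is the first whose label is not used up;
- $\mathsf L$ (later), if it belongs to a subsequent block;
- $\mathsf U$, if it is unranked.

The labels of $\tau$ and the $R'$-classes are defined likewise. A labelled position with no item yet is *vacant*. An item becomes *finished* when it is chosen in step 2 below, which completes its placement in both rankings. The *cell* $(\alpha,\beta)$ consists of the unfinished items of $R$-class $\alpha$ and $R'$-class $\beta$, and $w_{\alpha\beta}$ is its size. For $\alpha\in\{\mathsf C,\mathsf U\}$, let $u_\alpha$ and $u'_\alpha$ count the vacant positions of $\sigma$ and $\tau$ whose label has class $\alpha$.

**Algorithm 1** (adding position $t$). Brackets give the number of ways to make each choice. The table $w$ is updated after each choice, while $u,u'$ keep their values from the start of the step.

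1. Choose labels of classes $\alpha,\beta\in\{\mathsf C,\mathsf U\}$ for position $t$ of $\sigma$ and $\tau$, among the labels not used up.
2. Do either (a) or (b).
   - (a) Put one item of cell $(\alpha,\beta)$ in both new positions $[w_{\alpha\beta}]$.
   - (b) Take one of the following options for the new position of $\sigma$. Then do the same for $\tau$, with the two rankings exchanged.
     - Leave it vacant $[1]$.
     - Fill it with an item of cell $(\alpha,\mathsf P)$ $[w_{\alpha\mathsf P}]$.
     - For some $\beta'\in\{\mathsf C,\mathsf U\}$, fill it with an item of cell $(\alpha,\beta')$, and put that item in a vacant position of $\tau$ before $t$ with label class $\beta'$ $[w_{\alpha\beta'}u'_{\beta'}]$.
3. If the label of the current block of $R$ has just been used up, place the unfinished items of that block in its vacant positions $[(\sum_\beta w_{\mathsf C\beta})!]$, and then update the $R$-classes. Do the same for $R'$.
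4. Abandon the run if $w_{\mathsf{PP}}>0$.

A run through $t=1,\dots,n$ is *accepted* if it finishes every item.

**Lemma 2.** *Accepted runs are in bijection with $R\times R'$. In an accepted run, $o_t$ is the number of items finished by the end of step $t$, and $e_t=0$ exactly when option (a) is taken.*

*Proof.* By induction, after each position an unfinished item has been placed in $\sigma$ if and only if its $R$-class is $\mathsf P$, and likewise for $\tau$. So no item is placed twice in one ranking. An accepted run puts every item in a position carrying its own label, and thus produces a pair in $R\times R'$. Each item is finished at the larger of its two positions, which proves the claims about $o_t$ and $e_t$.

Conversely, given $(\sigma,\tau)\in R\times R'$, this last property forces every choice. The labels are those of $\sigma(t)$ and $\tau(t)$. Option (a) is taken exactly when these items coincide. Otherwise the new position of $\sigma$ is filled exactly when $\sigma(t)\in\tau([t-1])$, and symmetrically for $\tau$. Step 3 must use the true positions.

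These choices are available. If $\sigma(t)\in\tau([t-1])$, then either this item has $R'$-class $\mathsf P$, or it has class $\mathsf C$ or $\mathsf U$ and its position in $\tau$ is still vacant. The run is never abandoned, because an item whose two blocks are both past has both positions in $[t]$ and has been finished. ∎

**Theorem 2.** *Suppose that $R$ and $R'$ each rank at most $k\ge1$ items, in blocks of size at most $b\ge1$. For any weights $g_t(o,e)$ in a commutative ring, the sum*

$$\sum_{\sigma\in R}\sum_{\tau\in R'}\prod_{t=1}^ng_t(o_t,e_t)\tag{5}$$

*can be computed with $O(n^2k^4b^5)$ arithmetic operations. For exhaustive rankings, $O(nb^3)$ operations suffice.*

*Proof.* Let $i$ and $j$ count the positions that have so far received block labels in $\sigma$ and $\tau$. Call $(t,i,j,w)$ the state of a run. The triple $(t,i,j)$ determines the classes of all items and the number of remaining uses of each label. For $\alpha\in\{\mathsf C,\mathsf U\}$,

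$$u_\alpha=\sum_\beta w_{\alpha\beta}-\#\{\text{remaining uses in }\sigma\text{ of the label of class }\alpha\},$$

and similarly for $u'$. No item of class $\mathsf L$ is finished. Hence row and column $\mathsf L$ of $w$, and the counts for a block that has just become current, are determined by $i$, $j$ and the input.

The possible next states and their multiplicities therefore depend only on the present state, and there are $O(1)$ transitions from each state. Multiply each transition by $g_t(o_t,e_t)$, where $o_t=n-\sum w_{\alpha\beta}$ in the new state and $e_t$ records the option taken. By Lemma 2, dynamic programming over the states gives (5).

It remains to count states. There are $O(nk^2)$ triples $(t,i,j)$. We have $w_{\mathsf{PP}}=0$, $w_{\mathsf{UU}}\le n$ and $w_{\mathsf{PU}},w_{\mathsf{UP}}\le k$. The five other undetermined entries lie in row or column $\mathsf C$, so each is at most $b$. For exhaustive rankings $i=j=t$, and only $w_{\mathsf{CC}},w_{\mathsf{CP}},w_{\mathsf{PC}}$ vary. ∎

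With $g_t(o,e)=x^{e}y^{2(t-o)}$, the theorem gives the exact joint distribution of $(d_H,d_F)$ on $R\times R'$. General weights require one further step.

*Proof of Theorem 1, part 1.* Let $d=d_\rho(\sigma,\tau)$ for a uniform pair in $R\times R'$. By Definition 1, either $d=0$ or $d\in[d_0,d_1]$, where $d_0=ch^{C}$ and $d_1=Cn$. The ratio $Q=d_1/d_0$ is polynomial in $n$.

The function $z\mapsto f(\lambda z)$ is holomorphic and bounded by $1$ inside the ellipse through $0$ with foci $d_0,d_1$. Its Chebyshev interpolant $P$ of degree $D$ therefore has error at most $4\varrho^{-D}/(\varrho-1)$ on $[d_0,d_1]$, where $\varrho=(\sqrt Q+1)/(\sqrt Q-1)$ (Trefethen, 2013, Theorem 8.2). For some $D$ polynomial in $n$ and $m$, we obtain

$$\big|\mathbb Ef(\lambda d)-\mathbb EP(d)-(1-P(0))\Pr(d=0)\big|\le2^{-m-1}.$$

The weights $g_t(o,e)=1$ and $g_t(o,e)=1-e$ in Theorem 2 give $|R||R'|$ and $\Pr(d=0)$. By (4), with $q_n=0$, the weights $\exp\big(z[p_te+q_t(t-o)]\big)$, taken as power series modulo $z^{D+1}$, give the first $D$ moments of $d$. The coefficients of $P$ have size at most $2^{\mathrm{poly}(n,m)}$. It thus suffices to round $p_t,q_t$ and these coefficients to polynomially many bits and use rational arithmetic. ∎

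**Remark 1.** Taking $R'$ to be a full ranking gives the exact likelihood of any partial ranking under the footrule Mallows model, for which Vitelli et al. (2018) use data augmentation. Also, (1) and Jensen's inequality show that the marginalised Mallows kernel lies between the marginalised footrule kernel with the same $\lambda$ and the square root of that value.

## 5 Hardness of the remaining kernels

We reduce from an Ising partition function. For a 3-regular multigraph $G=(V,E)$, let

$$I(G)=\sum_{\xi\in\{\pm1\}^V}2^{\#\{vw\in E:\ \xi_v=\xi_w\}}.$$

Computing $I(G)$ is #P-hard. This is the case $a=b=2$ of Kowalczyk and Cai (2010, Theorem 1.1). A standard expansion over even subgraphs converts it into the form that we need.

**Lemma 3.** *Computing the number $\operatorname{or}(G)$ of orientations of $G$ with no source and no sink is #P-hard.*

*Proof.* An orientation gives opposite signs to the two ends of each edge. The indicator that the three signs at a vertex are not all equal is

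$$\tfrac34\Big(1-\tfrac13(\epsilon_1\epsilon_2+\epsilon_1\epsilon_3+\epsilon_2\epsilon_3)\Big).$$

Multiply over the vertices and sum over orientations. The surviving terms correspond to edge sets $S$ in which every degree is $0$ or $2$, and have weight $(-1/3)^{|S|}(-1)^{|S|}$. So

$$\operatorname{or}(G)=2^{|E|}(3/4)^{|V|}\sum_S3^{-|S|}.$$

Expanding $\prod_{vw}(3+\xi_v\xi_w)/2$ gives $I(G)=2^{|V|}(3/2)^{|E|}\sum_S3^{-|S|}$. ∎

### 5.1 Graphs as pairs of partial rankings

Fix a rational point $(x_0,y_0)\in\mathcal T$ with $\gamma=\partial_x\partial_y\rho(x_0,y_0)\ne0$. Choose $\delta>0$ so that $[x_0-\delta,x_0+\delta]$ and $[y_0-\delta,y_0+\delta]$ are disjoint subsets of $(0,1)$, and so that $\rho$ extends holomorphically to a neighbourhood of the closed bidisc of radius $\delta$ about $(x_0,y_0)$.

We take $n$ large, with $X=x_0/h$ and $Y=y_0/h$ integers, and assume $1/n\le\lambda\le\lambda_0$. In this section, constants depend only on $\rho$, $f$, $\lambda_0$ and these fixed choices.

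Let $\Gamma$ be a bipartite multigraph with $N$ edges and all degrees in $\{2,3\}$. Number the vertices on each side $1,2,\dots$. An *assignment* $\omega$ gives, at each vertex $v$, a bijection from the edge ends at $v$ to $\{0,\dots,\deg v-1\}$. Write $s_e,t_e$ for the values at the left and right ends of $e$. For complex $u$ with $|u|\le U:=\delta/(5Nh)$, define

$$D_u(\omega)=\sum_{e=vw}\rho\big(x_0+h(3uv+s_e),\ y_0+h(3uw+t_e)\big),\qquad Z_\Gamma(u)=\mathbb E\,e^{-\lambda D_u(\omega)},$$

where $\omega$ is uniform. All arguments of $\rho$ lie in the bidisc. Fix one assignment $\omega_0$.

**Lemma 4.** *For each integer $1\le u\le U$, one can construct exhaustive rankings $R,R'$, with blocks of size at most three, such that $d_\rho$ at a uniform pair in $R\times R'$ has the law of $D_u(\omega)+D_u(\omega_0)$.*

*Proof.* Make each edge an item. The edges at a left vertex $v$ form a block of $R$ starting at position $X+3uv$. The edges at a right vertex $w$ form a block of $R'$ starting at position $Y+3uw$. These blocks occupy disjoint positions. All other blocks will be singletons.

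Let $x_e,y_e$ be the two positions of $e$ under $\omega_0$. For each $e$, add an item at position $y_e$ in $R$ and $x_e$ in $R'$. These items contribute $D_u(\omega_0)$. The two rankings now use the same set of positions. Fill each remaining position with one item common to both, at no cost. Pairs in $R\times R'$ then correspond exactly to assignments. ∎

Different edges have different weights in this construction, because their blocks sit at different positions. At $u=0$ all edges would have the same weight. No pair of rankings realises that value, but it can be reached by extrapolation.

**Lemma 5.** *If $N\le r\le U/2$, then*

$$\Big|Z_\Gamma(0)-\sum_{u=1}^r(-1)^{u-1}\binom ruZ_\Gamma(u)\Big|\le(Cr^2/n)^r.$$

*Proof.* The function $Z_\Gamma$ is holomorphic and bounded by $C^N$ on $|u|\le U$. By the residue theorem, the left-hand side equals

$$\Big|\frac{r!}{2\pi i}\oint_{|u|=U}\frac{Z_\Gamma(u)\,du}{u(u-1)\cdots(u-r)}\Big|\le C^N(2r/U)^r\le(Cr^2/n)^r.\qquad∎$$

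### 5.2 Removing the dependence on the cost

Let $\Gamma_\ell$ be obtained from $G$ by replacing each edge with a path of $2\ell$ edges, keeping the vertices of $G$ on the left. We use polynomial interpolation, in the manner of Valiant (1979), to pass to paths of length zero. At that point the cost drops out, apart from a known factor.

**Lemma 6.** *For all $n$ larger than a constant, there are coefficients $c_\ell$, computable in polynomial time, such that*

$$\operatorname{or}(G)=\sum_{\ell=1}^{|E|+1}c_\ell Z_{\Gamma_\ell}(0),\qquad\sum_\ell|c_\ell|\le n^{C|E|^2}.$$

*Proof.* Put

$$\kappa(s,t)=e^{-\lambda\rho(x_0+hs,\,y_0+ht)},\qquad\tilde\kappa(s,t)=\frac{\kappa(s,t)\kappa(0,0)}{\kappa(s,0)\kappa(0,t)}.$$

Every assignment uses the same multiset of values $s_e$, and the same multiset of values $t_e$. Hence $Z_{\Gamma_\ell}(0)$ equals

$$W_\ell=\sum_\omega\prod_e\tilde\kappa(s_e,t_e)$$

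times a known factor between $C^{-N}$ and $C^N$, where $N=2\ell|E|\le4|E|^2$.

We have $\tilde\kappa(s,t)=1$ if $st=0$, and $\log\tilde\kappa(s,t)=-\lambda h^2st\,(\gamma+O(h))$ for $0\le s,t\le2$. Define $\eta$ and $a$ by

$$\tilde\kappa(1,1)=1+\eta,\qquad\tilde\kappa(2,1)=1+a\eta.$$

Then $\eta\to0$ and $a\to2$ as $n\to\infty$. Since $\gamma\neq0$, we also have $|\eta|\ge n^{-4}$ for large $n$. Let

$$M=\begin{pmatrix}1&1\\1&1+\eta\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad L=\begin{pmatrix}1&0\\0&1\\1-a&a\end{pmatrix}.$$

An edge between vertices of degree two has weight matrix $M$. An edge from a vertex of degree three has weight matrix $LM$. A vertex of degree two contributes $J$, since its two values differ. Summing over the interior of one path therefore gives the matrix $L(MJ)^{2\ell}JL^{T}$.

The eigenvalues of $MJ$ are $\mu_\pm=1\pm\sqrt{1+\eta}$. Let $P_\pm$ be its spectral projections, and put $\theta=(\mu_-/\mu_+)^2$, so that $n^{-9}\le\theta\le1/2$ for large $n$. Order the two ends of each edge of $G$ arbitrarily, and define

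$$T(z)=\sum_{\text{assignments of }G}\ \prod_{e\in E}\big[L(P_++zP_-)JL^T\big](s_e,t_e).$$

This polynomial has degree at most $|E|$, and $W_\ell=\mu_+^{2\ell|E|}T(\theta^\ell)$. The nodes $\theta,\dots,\theta^{|E|+1}$ are separated by at least $\theta^{|E|}/2$. Lagrange interpolation thus expresses $T(1)$ in terms of the $W_\ell$, with coefficients of size at most $n^{C|E|^2}$.

At $z=1$ the edge matrix is $LJL^T$. Expanding $J$ gives the two ends of each edge opposite bits, that is, an orientation. A vertex then contributes the permanent of the $3\times3$ matrix formed from the columns of $L$ selected by its bits. For zero, one, two and three bits equal to $1$, this permanent is

$$0,\qquad2(1-a),\qquad2a,\qquad0.$$

Only orientations with no source or sink remain. There are $3|V|/2$ bits equal to $1$, so half of the vertices have one such bit and half have two. Consequently

$$T(1)=\big(4a(1-a)\big)^{|V|/2}\operatorname{or}(G).$$

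Since $|4a(1-a)|\ge1$ for large $n$, the identity and the bound follow. Every divisor used has absolute value at least $n^{-C|E|^2}$, so the coefficients are computable to any precision in polynomial time. ∎

### 5.3 General profiles

The last lemma recovers the exponential kernel from any other profile.

**Lemma 7.** *Define $Z_\Gamma$ with $\lambda=1$. Let $r\ge N$ be large and $n\ge r^{10}$. For an integer $1\le u\le r$, one can compute $Z_\Gamma(u)$ to within $(Cr^4/n)^r$ in polynomial time, using $r$ calls to $\mathrm{Marg}(f,\rho)$ on exhaustive rankings with blocks of size at most three.*

*Proof.* Put $\Delta=D_u(\omega)-D_u(\omega_0)$, so that $|\Delta|\le CNh\le Cr/n$. For $j\in[r]$, modify the rankings of Lemma 4 by exchanging, in $R'$, the items at positions $X-l$ and $Y-l$ for each $l\in[j]$. The distance becomes $b_j+\Delta$, where

$$b_j=2D_u(\omega_0)+2\sum_{l=1}^j\rho(x_0-lh,y_0-lh).$$

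Here $c\le b_j\le Cr$ and $b_{j+1}-b_j\ge c$. The numbers $z_j=1/b_j$ are thus at most $C$ and separated by at least $c/r^2$. A call with bandwidth $z_j$ returns $\mathbb Ef(1+z_j\Delta)$. Since $|tf'(t)|\le1$, we may round $z_j$ to polynomially many bits.

Let $f_k=f^{(k)}(1)/k!$. Cauchy's estimate, and the fact that $\nu$ charges some compact subset of $(0,\infty)$, give

$$1\ge|f_k|=\frac1{k!}\int s^ke^{-s}\,d\nu(s)\ge\frac{c^{k+1}}{k!}.$$

These coefficients are computable by finite differences with an exponentially small step. The upper bound gives

$$\Big|\mathbb Ef(1+z_j\Delta)-\sum_{k<r}f_k\,\mathbb E[\Delta^k]\,z_j^k\Big|\le(Cr/n)^r.$$

The Lagrange basis polynomials for the $z_j$ have coefficients at most $(Cr^2)^r$. Interpolating and dividing by $f_k$ therefore gives each $\mathbb E[\Delta^k]$, $k<r$, to within $(Cr^4/n)^r$. Finally,

$$Z_\Gamma(u)=e^{-D_u(\omega_0)}\sum_{k\ge0}\frac{(-1)^k\,\mathbb E[\Delta^k]}{k!}.$$

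The prefactor is at most $1$, and the terms with $k\ge r$ contribute at most $(Cr/n)^r$. ∎

*Proof of Theorem 1, part 2.* Given $G$, let $r=A|E|^2$ for a large integer constant $A\ge4$. Choose $n\in[r^{10},2r^{10}]$ so that $X$ and $Y$ are integers. Then $N\le r\le U/2$ for every $\Gamma_\ell$ with $\ell\le|E|+1$.

Compute $Z_{\Gamma_\ell}(u)$ for $u\in[r]$ by Lemma 7. If $f(t)=e^{-t}$ and $\lambda$ is fixed or equal to $1/n$, use Lemma 4 directly instead. Lemma 5 then gives each $Z_{\Gamma_\ell}(0)$ to within $(Cr^4/n)^r\le n^{-r/2}$. By Lemma 6 we obtain $\operatorname{or}(G)$ to within $n^{C|E|^2-r/2}$.

The constant $C$ does not depend on $A$. For large $A$ the error is below $1/4$, and rounding gives $\operatorname{or}(G)$. The number of calls, their sizes and their precisions are polynomial in $|E|$. Lemma 3 completes the proof. ∎

## 6 Expressive power of the footrule kernel

For distributions $P,Q$ on $S_n$ and $\mu=P-Q$, the maximum mean discrepancy (Gretton et al., 2012) is given by

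$$\mathrm{MMD}_K^2(P,Q)=\sum_{\sigma,\tau}\mu(\sigma)\mu(\tau)K(\sigma,\tau).$$

The MMD of (3) between two populations of partial rankings equals the MMD between their uniform completions. The results of this section therefore apply to partial rankings as well.

**Definition 4.** A positive definite kernel $K$ on $S_n$ is $(\varepsilon,\delta)$-*continuous* if it is invariant under relabelling of the items, satisfies $K(\sigma,\sigma)=1$, and has $2-2K(\sigma,\tau)\le\varepsilon^2$ whenever $d_{\rm Ken}(\sigma,\tau)\le\delta n^2$.

Fix $\vartheta>0$ and let $F=\exp(-\vartheta d_F/n^2)$. This is the scaling that the median heuristic selects on uniform data. For every $\varepsilon$, the kernel $F$, the Mallows kernel $\exp(-\vartheta d_{\rm Ken}/n^2)$ and the Gaussian kernel $\exp(-\vartheta\|\sigma^{-1}-\tau^{-1}\|_2^2/n^3)$ satisfy Definition 4 with $\delta$ independent of $n$.

**Theorem 3.** *For all $\vartheta,\varepsilon,\delta>0$ there is a constant $C$ such that, for every $n$, every $(\varepsilon,\delta)$-continuous kernel $K$ on $S_n$ and all $P,Q$,*

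$$\mathrm{MMD}_K(P,Q)\le8\varepsilon+C\,\mathrm{MMD}_F(P,Q).$$

The proof shows that a continuous kernel essentially sees only smooth functions of the positions of boundedly many items. This is a finite counterpart of Neretin's (1992) description of the representations of the group of measure-preserving transformations.

*Proof.* Since $F$ is strictly positive definite and $\mathrm{MMD}_K\le\|\mu\|_1$, any bounded range of $n$ is covered by enlarging $C$. So assume that $n$ is large.

By invariance, $K(\sigma,\tau)=\langle\Pi(\sigma)v,\Pi(\tau)v\rangle$ for an orthogonal representation $\Pi$ of $S_n$ and a unit vector $v$. Put $\Pi(\mu)=\sum_\sigma\mu(\sigma)\Pi(\sigma)$, an operator of norm at most $2$. Then $\mathrm{MMD}_K=\|\Pi(\mu)v\|$. Moreover, $\|\Pi(\pi)v-v\|\le\varepsilon$ whenever $d_{\rm Ken}(\pi,\mathrm{id})\le\delta n^2$.

*Step 1: boundedly many items.* Let $\pi$ be a product of $p=\lfloor\delta n/2\rfloor$ independent factors, each the identity with probability $1/2$ and otherwise a uniform transposition. Then $d_{\rm Ken}(\pi,\mathrm{id})\le2np\le\delta n^2$, so $\|v-\mathbb E\Pi(\pi)v\|\le\varepsilon$.

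On an irreducible component of shape $\xi$, the operator $\mathbb E\Pi(\pi)$ is the scalar $((1+r_\xi)/2)^p$. Here Frobenius' formula (see Diaconis and Shahshahani, 1981) gives

$$-1\le r_\xi=\binom n2^{-1}\sum_i\sum_{j\le\xi_i}(j-i)\le\frac{\xi_1-1}{n-1}.$$

The scalar is thus at most $\exp(-\delta(n-\xi_1)/8)$. This is below $1/2$ when $n-\xi_1>m:=\lceil8/\delta\rceil$. Hence the projection $v'$ of $v$ onto the shapes with $\xi_1\ge n-m$ satisfies $\|v-v'\|\le2\varepsilon$.

*Step 2: coarse positions.* Let $B=\lceil1/\delta\rceil$, and split $[n]$ into $B$ intervals according to $\lceil Bt/n\rceil$. Every element of the subgroup $H$ preserving each interval is within Kendall distance $\delta n^2$ of the identity. The average $v''$ of $v'$ over $H$ therefore has $\|v-v''\|\le3\varepsilon$ and $\|v''\|\le1$.

Let $\mathcal X$ be the set of $m$-tuples of distinct elements of $[n]$, with the uniform probability measure. Let $S_n$ act on $L^2(\mathcal X)$ by $(\Pi_m(\sigma)g)(\mathbf i)=g(\sigma^{-1}\mathbf i)$. By Young's rule (Diaconis, 1988), each irreducible representation with $\xi_1\ge n-m$ embeds isometrically in $L^2(\mathcal X)$. Decomposing $\Pi$ into orthogonal irreducible subspaces gives

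$$\mathrm{MMD}_K\le6\varepsilon+\sup_g\|\Pi_m(\mu)g\|,\tag{6}$$

where $g$ ranges over $H$-invariant functions of norm at most $1$.

*Step 3: smoothing.* Such a $g$ depends only on the tuple $\mathbf j\in[B]^m$ of intervals containing its arguments. For large $n$, each $\mathbf j$ has probability at least $B^{-m}/2$, so the values $g_{\mathbf j}$ are bounded by $\sqrt{2B^m}$.

Choose smooth functions $\chi_j:[0,1]\to[0,1]$, supported in $((j-1)/B,j/B)$ and equal to $1$ there except within $\zeta$ of the endpoints. Put

$$\tilde g(\mathbf t)=\sum_{\mathbf j}g_{\mathbf j}\prod_{l=1}^m\chi_{j_l}(t_l/n).$$

For large $n$ we have $\|g-\tilde g\|^2\le2B^m\cdot3mB\zeta$. Fix $\zeta$ so that this is at most $\varepsilon^2$.

The reproducing kernel Hilbert space of

$$k(x,y)=1-|x-y|=\min(x,y)+\min(1-x,1-y)$$

contains all smooth functions on $[0,1]$. As a function of $\mathbf t/n$, then, $\tilde g$ has norm at most a constant $C(\varepsilon,\delta)$ in the $m$-th tensor power of this space. By the Cauchy–Schwarz inequality, for each $\mathbf i\in\mathcal X$,

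$$\Big(\sum_\sigma\mu(\sigma)\tilde g(\sigma^{-1}\mathbf i)\Big)^2\le C\sum_{\sigma,\tau}\mu(\sigma)\mu(\tau)\prod_{l=1}^mk\Big(\frac{\sigma^{-1}(i_l)}n,\frac{\tau^{-1}(i_l)}n\Big).$$

The right-hand side is non-negative for every $\mathbf i\in[n]^m$, and $|\mathcal X|\ge n^m/2$. Averaging gives $\|\Pi_m(\mu)\tilde g\|^2\le C\,\mathrm{MMD}^2_{S^m}$, where

$$S(\sigma,\tau)=\frac1n\sum_ik\Big(\frac{\sigma^{-1}(i)}n,\frac{\tau^{-1}(i)}n\Big)=1-\frac{d_F(\sigma,\tau)}{n^2}.$$

Finally, $F=e^{-\vartheta}\sum_j\vartheta^jS^j/j!$, and each pointwise power $S^j$ is positive definite. Thus $\mathrm{MMD}^2_{S^m}\le e^\vartheta m!\,\vartheta^{-m}\,\mathrm{MMD}_F^2$. It follows that $\|\Pi_m(\mu)g\|\le2\varepsilon+C\,\mathrm{MMD}_F$, and (6) gives the result. ∎

The next example shows that the Mallows kernel cannot replace $F$ in Theorem 3.

**Example 1.** Let $n$ be a multiple of four. Let $P$ be uniform on $S_n$, and let $Q$ be uniform on the rankings that put items $1,\dots,n/2$ in the middle half of the positions. Draw $\sigma$ and $\tau$ independently, each from $P$ or $Q$. The normalised positions of any four distinct items are asymptotically independent, so the variances of $d_{\rm Ken}/n^2$ and $d_F/n^2$ tend to zero.

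Both laws are invariant under reversal. Hence $d_{\rm Ken}/n^2\to1/4$ in probability in all cases, and the MMD of $\exp(-\vartheta d_{\rm Ken}/n^2)$ tends to zero.

In contrast, $d_F/n^2\to1/3$ if either ranking has law $P$. If both have law $Q$, the limit is $\frac12(\frac16+\frac5{12})=\frac7{24}$. Therefore

$$\mathrm{MMD}_F^2(P,Q)\to e^{-7\vartheta/24}-e^{-\vartheta/3}>0.$$

Taking $K=F$ and $\varepsilon$ small contradicts the analogue of Theorem 3 for the Mallows kernel.

## 7 Conclusion

An expressive kernel for partial rankings does not require sampling. The footrule kernel can be marginalised exactly in polynomial time, and its MMD controls that of every continuous invariant kernel uniformly in the number of items. Among kernels of the form (2), those built on weighted footrule and Hamming distances are the only tractable ones unless $\mathrm{FP}=\#\mathrm P$. For the others, Monte Carlo attains error $\varepsilon$ at a cost polynomial in $1/\varepsilon$, and Theorem 1 rules out a cost polynomial in $n$ and $\log(1/\varepsilon)$ under the same assumption.

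The dichotomy does not cover the Kendall or Cayley distances, which are not sums of position costs. We have not studied the algorithm experimentally, and the worst-case exponent in Theorem 2 is large when big ties and unranked items occur together. Reducing that exponent, and the dependence on the size of the catalogue, are natural next steps.
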